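# Layered Security Games in Optimal Time: Gittins Indices and Subgradients on Series–Parallel Attack Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizing a layered defense against an adaptive attacker requires repeated computation of Gittins indices, the attacker's value and a subgradient. With $m$ controls and $Q$ control states, the known algorithms for this game take order $mQ$ time in the worst case. We compute all three in $O(Q\log m)$ time on every series–parallel attack graph with monotone controls, whatever its depth. The same bound holds for the value and subgradient with arbitrary controls. A lower bound shows that our algorithm is optimal on every such graph in which each control permits at least two attempts. The algorithm is also numerically stable: floating-point numbers of logarithmic length give all indices to small relative error.

## 1 Introduction

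An intruder who is slowed down on one route into a network can switch to another. A defender who divides a budget among firewalls, authentication checks and scanners has to anticipate this. Ling et al. (2026) model the situation as a min-max game on parallel chains of controls and solve it by a first order method. Their main theorem (Theorem 7) computes the Gittins indices of a chain with $m$ monotone controls and $Q$ states in $O(mQ)$ time and $O(Q)$ space.

Tan, Chin, and Ling (2026) extend the model to series–parallel graphs, where routes split and reconverge. They compute the indices in $O(hQ)$ time and space, where $h$ is the height of the parse tree. Nested alternatives can force $h=\Theta(m)$, and their subgradient algorithm then has the same cost. Since this cost is paid at every iteration, we ask: *how fast can the response of an adaptive attacker be computed?*

**Contributions.** Let control $e$ permit $q_e$ attempts, and put

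$$Q=\sum_e q_e,\qquad H=\sum_e q_e\log(Q/q_e)\le Q\log m .$$

On series–parallel graphs of any depth, we (i) compute all indices of monotone controls in $O(Q+H)$ time and $O(Q)$ space, and (ii) compute an optimal attack, its value and a subgradient in $O(Q+H)$ time without assuming monotonicity. We then (iii) prove an $\Omega(Q+H)$ lower bound for every graph with all $q_e\ge2$, and (iv) prove a floating-point error bound that makes the bit complexity nearly linear as well. In particular, the factor $m$ in Theorem 7 of Ling et al. drops to $\log m$, which is best possible.

## 2 Related Work

**Adaptive attackers on attack graphs.** The game is due to Ling et al. (2026). Tan, Chin, and Ling (2026) is the closest work. They prove that an index policy is optimal on series–parallel graphs with monotone controls, combine piecewise-linear value functions along the parse tree, and obtain subgradients by reverse-mode differentiation. We keep that plan. Their algorithms process each state at each of its ancestors, whereas ours changes long runs of states in a single operation. By Kraft's inequality, $H\le hQ$ for every binary parse tree.

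**Computing Gittins indices.** The index is due to Gittins (1979). Gast, Gaujal, and Khun (2022) compute it in subcubic time on general Markov chains. Scully, Harchol-Balter, and Scheller-Wolf (2018) prove a composition law for undiscounted multistage jobs, and use it to find the initial index of a fixed sequence of stages in $O(Q\log Q)$ time. On a single chain our algorithm is close to theirs. They balance the computation by associativity, which is unavailable when series and parallel compositions alternate. Our upper bound on the value of a parallel composition is the integral of Whittle (1980); see also Weber (1992) and Brown and Smith (2013).

**Merging in balanced trees.** Fast merging of lists of unequal length goes back to Brown and Tarjan (1979). Booth and Tarjan (1993) use balanced trees for minimum-cost flow on series–parallel networks, and Agarwal, Phillips, and Sadri (2010) store affine maps in such trees. We use these ideas. Our additions are a subtraction-free representation in which both compositions of the game are merges, and an analysis that tolerates wrong comparisons. Optimality on each graph separately is called universal optimality (see Haeupler et al. 2024).

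## 3 Security Games on Series–Parallel Graphs

A series–parallel attack graph is a single directed edge, a series composition $A;B$ (the sink of $A$ is the source of $B$), or a parallel composition $A\parallel B$ (the sources are identified, as are the sinks). A binary parse tree can be found in linear time (Valdes, Tarjan, and Lawler 1982). We call its nodes *components*.

Each of the $m$ edges is a control. Control $e$ is in state $(e,k)$ after $k$ failed attempts, where $0\le k<q_e$. The next attempt takes time $\ell(e)$ and compromises $e$ with probability $p_e(k)$. After $q_e$ failures the control is locked. It is *monotone* if $p_e(k)$ is non-increasing in $k$.

We assume $p_e(q_e-1)>0$. Final attempts that cannot succeed have index zero and can be deleted, so this only excludes controls that can never be compromised. Logarithms are to base 2.

### 3.1 Attacker Policies

The attacker may attempt any uncompromised, unlocked control whose tail is reachable from the source through compromised controls. Reaching the sink at time $t$ pays $\exp(-\lambda t)$. Let $V^\pi_\ell$ be the expected payoff of policy $\pi$, and let $V^*_\ell=\max_\pi V^\pi_\ell$.

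A component is *crossed* when it contains a compromised path from its source to its sink. A control is *live* if it may be attempted and lies in no crossed component.

Put $\gamma_e=\exp(-\lambda\ell(e))$. Discounting is equivalent to letting each attempt on $e$ be *detected* with probability $1-\gamma_e$, which ends the attack with payoff zero. We also let the attacker quit. A policy then has an *outcome* $(a,c,b)$, its probabilities of success, detection and quitting, and $V^\pi_\ell=a$.

Let $G_e$ be the part of $G$ downstream of $e$. The *rank* $r^*(e,k)$ is the minimum of $c/a$ over policies with $a>0$ on $e;G_e$, started with $e$ in state $k$ and $G_e$ untouched. The expected discounted time of a policy is $c/\lambda$, so the Gittins index is

$$\alpha(e,k)=\lambda/r^*(e,k).$$

The normalization used by Tan et al. is $1/(1+r^*(e,k))$.

### 3.2 Defender Policies

The defender minimizes the convex function $V^*_\ell$ over the simplex $\mathcal L$. If $\pi$ is optimal at $\ell$, then $\nabla V^\pi_\ell$ is a subgradient there, because $V^\pi$ is a convex minorant of $V^*$ that touches it at $\ell$. As in the earlier work, we count arithmetic operations and comparisons, given the numbers $\gamma_e$ and $p_e(k)$.

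## 4 Computing Indices and Defender Policies

Our main theorem is the following. This section describes the algorithm, and the appendix contains all proofs.

**Theorem 1.** *The following hold on every series–parallel attack graph and for every $\ell\ge0$.*

*(i) All Gittins indices can be computed in $O(Q)$ space. The time is $O(Q+H)$ for monotone controls and $O(Q\log 2Q)$ for arbitrary controls.*

*(ii) For arbitrary controls, an optimal attacker policy and $V^*_\ell$ can be computed in $O(Q+H)$ time and $O(Q)$ space. A subgradient can be computed in $O(Q+H)$ time and space.*

### 4.1 Attacker Policies as Lists

We build a list for each component, from the leaves of the parse tree upward. A *list* $L$ is a sequence of items together with a *residual* $\rho\ge0$. Item $i$ is labelled by a state. It has a *key* $r_i\ge0$ and a nonnegative *vector* $(x_i,y_i)$ with $y_i=r_ix_i$. Put

$$a_i=\sum_{t\le i}x_t,\qquad c_i=\sum_{t\le i}y_t,\qquad b_i=\rho+\sum_{t>i}(x_t+y_t).$$

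The attempts of each control are divided into *blocks* of consecutive attempts, and each block is represented by the item of its first state. The policy $\pi^i_L$ attempts the live control whose current block is represented earliest in $L$, provided that this item is among the first $i$. Otherwise it quits. We write $\pi_L$ for $\pi_L^{|L|}$.

**Single controls.** One attempt has outcome $(\gamma_ep_e(k),\,1-\gamma_e,\,\gamma_e(1-p_e(k)))$. Running a block $X$ and, if it fails, the next block $Y$ has outcome

$$(a_X+b_Xa_Y,\ c_X+b_Xc_Y,\ b_Xb_Y).$$

The key of a block is $c/a$, or $\infty$ if $a=0$. We form blocks by the usual pooling of adjacent violators, starting from an empty stack. For $k=q_e-1,\dots,0$:

1. Start a block $X$ consisting of attempt $k$.
2. While the stack is nonempty and the key of $X$ exceeds that of the top block $Y$, pop $Y$ and append it to $X$.
3. Push $X$, and give its key to the item of state $(e,k)$.

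The final stack is the division into blocks. The item representing a block $X$ gets the vector $(a_X,c_X)$ multiplied by the $b$-values of all earlier blocks. The other items are *passive* and get the vector $(0,0)$. The residual is the product of the $b$-values of all blocks. Finally we sort the items stably by key.

The representing items are already in order, so sorting is unnecessary if passive items are omitted. A monotone control has no passive items.

### 4.2 Series and Parallel Compositions

To combine $L_A$ and $L_B$ we interleave them, keeping the order within each. Item $i$ of $A$ goes before item $j$ of $B$ if and only if

$$r^A_i<r^B_j\quad\text{for }A\parallel B,\qquad\qquad r^A_i+c^B_{j-1}<a^B_{j-1}r^B_j\quad\text{for }A;B. \tag{1}$$

Each item with key $r$ and vector $(x,y)$ is then updated as in Table 1.

| | $A\parallel B$ | $A;B$ |
|---|---|---|
| $A$-item preceded by $j$ items of $B$ | key $r$, vector $b^B_j\,(x,y)$ | key $(r+c^B_j)/a^B_j$, vector $(a^B_jx,\ y+c^B_jx)$ |
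| $B$-item preceded by $i$ items of $A$ | key $r$, vector $b^A_i\,(x,y)$ | key $r$, vector $a^A_i\,(x,y)$ |
| Residual | $\rho^A\rho^B$ | $\rho^A+a^A_{\lvert L_A\rvert}\rho^B$ |

*Table 1: The merge rules. All coefficients refer to the lists before the merge.*

**Example 1.** Let $A$ and $B$ be controls with $\gamma=1/2$, $p_A=(1)$ and $p_B=(1/2,1/16)$. The key of $A$ is $1$, and the keys of $B$ are $2$ and $16$. In $A;B$ the $A$-item falls between the two $B$-items. The keys become $2,6,16$, and the vectors become $(0,0)$, $(1/8,3/4)$, $(1/256,1/16)$. The value is $1/8+1/256$.

The vectors describe the policies $\pi_L^i$ exactly, even if the order is wrong.

**Lemma 2.** *For any division into blocks, any interleavings and any success probabilities in $[0,1]$, the policy $\pi^i_L$ has outcome $(a_i,c_i,b_i)$.*

With the choices above, we show that the keys at the root are the ranks and that $\pi_L$ is optimal.

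### 4.3 Merging Efficiently

All items lying between two consecutive items of the other list undergo the same linear map on vectors and the same affine map on keys. In a balanced tree these maps can be applied to whole subtrees, so most items of the longer list are never touched.

**Lemma 3.** *Lists of lengths $n_1\le n_2$, stored in 2–3 trees, can be merged in $O(n_1\log(1+n_2/n_1))$ time and linear space. Even if the tests (1) are answered inconsistently, any two adjacent output items from different lists have been tested against each other and appear in the order the test returned.*

### 4.4 Subgradients and First Order Methods

Once the comparisons are fixed, the value is computed by additions and multiplications alone. Differentiating this computation in reverse gives the subgradient. The standard scheme of multiplicative weights against best responses (Freund and Schapire 1999), applied to $\ln V^*$, then yields strategies for both players.

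**Corollary 4.** *Let $m\ge2$, $q=\max_eq_e$ and $T=\lceil(\lambda q/\varepsilon)^2\ln m\rceil$. In $O(T(Q+H))$ time one can find $\bar\ell\in\mathcal L$ and a mixture $\bar\pi$ of $T$ policies with $V^*_{\bar\ell}\le\exp(\varepsilon)\min_{\ell\in\mathcal L}V^{\bar\pi}_\ell$.*

## 5 Optimality and Numerical Accuracy

**A lower bound for every graph.** An algebraic computation tree uses real constants, the operations $+,-,\times,\div$, and sign tests. Its inputs here are the $\gamma_e$ and $p_e(k)$, and writing an output counts as a step. It may be designed for one particular graph.

**Theorem 5.** *Fix a series–parallel graph and limits $q_e\ge2$. Every algebraic computation tree that computes all indices and $V^*_\ell$ for monotone controls takes $\Omega(Q+H)$ steps in the worst case. If the graph is a chain, this holds for the indices alone. Both statements extend to randomized trees with error probability at most $1/3$.*

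For a chain of $m\ge2$ monotone controls with equal limits $q\ge2$, computing the indices therefore has complexity $\Theta(Q\log m)$.

**Floating-point arithmetic.** Ling et al. (2026) report numerical difficulties on long chains, where the value is extremely small. Rounding can also change the outcome of (1), and a wrong order affects all later merges. We show that these errors grow only polynomially, at any depth.

**Theorem 6.** *Let $0<\varepsilon<1$, and suppose $d=\min_e(1-\gamma_e)>0$. Run the algorithm in floating-point arithmetic with a mantissa of $\beta\ge C\log(2Q/(\varepsilon d))$ bits, where $C$ is an absolute constant. Its inputs are the outcome triples of the single attempts, correctly rounded. Then:*

*(i) every index and $V^*_\ell$ are obtained with relative error at most $\varepsilon$;*

*(ii) the returned policy $\pi$ has $V^\pi_\ell\ge(1-\varepsilon)V^*_\ell$;*

*(iii) each $\partial V^\pi_\ell/\partial\ell(e)$ is obtained with error at most $\varepsilon\lambda q_eV^*_\ell$.*

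*If the nonzero inputs and $\lambda$ lie in $[2^{-\Lambda},2^{\Lambda}]$ with $\Lambda\ge1$, then exponents of $O(\log(Q\Lambda\beta))$ bits prevent overflow and underflow.*

The number of bit operations is thus $Q$ times a polynomial in $\log(2Q\Lambda/(\varepsilon d))$.

**Remark 7.** Raising every $\lambda\ell(e)$ by $\varepsilon/Q$ changes every $V^\pi_\ell$ by a factor of at most $\exp(\varepsilon)$. For values and policies, one may therefore always take $d=\Omega(\varepsilon/Q)$.

## 6 Conclusion

On a series–parallel graph with monotone controls that each permit at least two attempts, computing the indices and the value has complexity $\Theta(Q+H)$. Subgradients cost no more time, and the computation is stable under rounding. Our results are theoretical, and we have not run experiments. We leave open whether subgradients can be found in this time with linear space, and whether the whole game can be solved in nearly linear time independently of $\lambda$.

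## Appendix

### A Proof of Lemma 2

We use induction on the parse tree. For one control, $\pi^i_L$ runs an initial sequence of blocks, and the claim is the formula for concatenating blocks. For a composition, consider a prefix of $L$ containing $i$ items of $A$ and $j$ items of $B$.

In $A;B$, the policy runs $\pi^i_{L_A}$ and, on success, $\pi^j_{L_B}$. Its outcome is

$$(a^A_ia^B_j,\quad c^A_i+a^A_ic^B_j,\quad b^A_i+a^A_ib^B_j). \tag{2}$$

Differences between consecutive prefixes give the vectors in Table 1, and the full prefix gives the residual.

In $A\parallel B$, fix the results of all attempts in advance, including detections. The attempts made in $A$ follow $\pi^i_{L_A}$, and those made in $B$ follow $\pi^j_{L_B}$. So the policy quits exactly when both would quit if run separately, which has probability $b^A_ib^B_j$.

Now extend the prefix by item $i+1$ of $A$. The new run agrees with the old one until the old one quits, and then continues as $\pi^{i+1}_{L_A}$ in $A$ alone. By independence, the probabilities of success and detection grow by $b^B_j(x^A_{i+1},y^A_{i+1})$. Extension by an item of $B$ is symmetric.

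In both cases the residual is the quitting probability of $\pi_L$. Hence $b_i=1-a_i-c_i$ for all $i$. ∎

### B Proof of Lemma 3

The items are the leaves of a 2–3 tree. Each node stores the sum of the vectors of its leaves and the key of its first leaf. It also stores a *tag*, which is a linear map on vectors and an affine map on keys still to be applied to its children. Applying a map to a node updates its sum, key and tag in constant time. *Pushing* a tag applies it to the children and resets it to the identity.

Write the shorter list into an array and compute its prefix and suffix sums. Then process the longer list in three steps.

**Descent.** Send the whole array to the root. At a node that receives a nonempty segment, push the tag, and compute for each child the sums of all vectors to its left and to its right. Split the segment by binary search with test (1) against the first item of the second child. Split the right part likewise against the third child, if there is one. The sums that (1) needs are available.

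A segment that reaches a leaf is placed just after that leaf. At the first leaf of the list, one more binary search divides the segment into parts placed before and after it.

**Update.** Each visited leaf, and each unvisited child of a visited node, covers consecutive items preceded by a known number of array items. These subtrees partition the longer list. Apply the map from Table 1 to each of them. Update the array items using the sums recorded during the descent.

**Insertion.** Attach the array items as new leaves. Moving upward, divide each node with more than three children into nodes with two or three, and recompute sums and first keys. Add levels above the root if necessary. All internal nodes involved have identity tags.

Binary search tests the items on both sides of the split it returns, whatever the answers. An array item adjacent in the output to an old leaf lies next to the split made against that leaf. This proves the claim about adjacent items.

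A node that receives $z\ge1$ items costs $O(\log(1+z))$. There are at most $\nu=n_2/2^t$ nodes at height $t$. That level therefore costs $O(n_1)$ and, by concavity, also $O(\nu\log(1+n_1/\nu))$. The first bound covers the at most $1+\log(n_2/n_1)$ levels with $\nu\ge n_1$. The second sums to $O(n_1)$ over the other levels.

Finally, a node that gains $g$ children produces at most $1+g/3$ additional nodes. So insertion costs $O(n_1)$ plus a constant per visited node. ∎

### C Correctness with Inexact Comparisons

We treat exact and floating-point arithmetic together. In an *$\eta$-accurate run*, all quantities are exact, but each comparison is decided on approximations within a factor $2^{\eta/2}$ of the numbers compared. While the list of a single control is being built, each key has one fixed approximation. The exact algorithm has $\eta=0$.

A list is *$\delta$-sorted* if $r_i\le2^\delta r_j$ whenever $i<j$. For $w\ge0$, let $f_G(w)$ be the maximum of $wa+b$ over all policies on $G$. For the empty graph put $f(w)=\max(1,w)$. For a list, put $\kappa_i=1+r_i$ and

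$$F_i(w)=wa_i+b_i=1+\sum_{t\le i}x_t(w-\kappa_t),\qquad f_L(w)=1+\sum_tx_t(w-\kappa_t)^+.$$

Let $Y_L$ equal $1/\kappa_t$ with probability $x_t+y_t=\kappa_tx_t$, and $0$ with probability $\rho$. Then $f_L(w)=\mathbb E\max(1,wY_L)$. Each of $f_G$, $F_i$ and $f_L$ is therefore a non-decreasing function $g$ with $g(tw)\le tg(w)$ for $t\ge1$. We use this without further comment.

**Lemma 8.** *In an $\eta$-accurate run, the list $L$ of a control $e$ is $\eta$-sorted and satisfies $f_e\le2^{q_e\eta}f_L$. The key of each state lies between its rank in the one-edge graph and $2^{q_e\eta}$ times that rank.*

*Proof.* The list is sorted by approximate keys, so it is $\eta$-sorted.

We claim that every initial segment $(a',c')$ of a block with $n$ attempts and finite key $r$ satisfies $c'\ge2^{-(n-1)\eta}ra'$. This is clear if $n=1$ or $a'=0$. Suppose $Y$ is appended to $X$, so that $r_Y\le2^\eta r_X$. Where the denominator is positive, put

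$$\psi(t)=\frac{c_X+r_Yt}{a_X+t},\qquad 0\le t\le b_Xa_Y .$$

Blocks on the stack have $a>0$, because the last attempt does and $a_X=0$ implies $b_X>0$. The new key is $r=\psi(b_Xa_Y)$. If $r_Y\le r_X$, then $\psi$ is non-increasing. Otherwise its values lie in $[r_X,2^\eta r_X]$. In both cases $\psi\ge2^{-\eta}r$.

By induction, a segment within $X$ has ratio at least $2^{-(n-2)\eta}\psi(0)$. A segment consisting of $X$ and a segment $(a'',c'')$ of $Y$ has ratio at least $2^{-(n-2)\eta}\psi(b_Xa'')$. The claim follows.

After step $k$, let the top block have key $r$. Every block on the stack has key at least $2^{-\eta}r$. A deterministic policy from state $k$ runs some whole blocks and then an initial segment, so it has $c\ge2^{-q_e\eta}ra$. Running the top block alone attains $c=ra$. This proves the bounds on keys.

The same decomposition for $k=0$ gives

$$wa+b=1+(w-1)a-c\le1+\sum_tx_t(w-2^{-q_e\eta}\kappa_t)^+\le f_L(2^{q_e\eta}w)\le 2^{q_e\eta}f_L(w).\qquad∎$$

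**Lemma 9.** *In an $\eta$-accurate run, every division in Table 1 is by a positive number. Merging a $\delta_A$-sorted list with a $\delta_B$-sorted list gives a $(\delta_A+\delta_B+\eta)$-sorted list.*

*Proof.* Every list has $a_{|L|}>0$, by induction. This holds for a control and is preserved in series by (2). In a parallel merge, the first nonzero vector is multiplied by $1$.

Consider a maximal run of $A$-items in a series merge, preceded by $j$ items of $B$. We apply the adjacency property of Lemma 3 at both ends.

- If a $B$-item follows the run, the strict inequality in (1) was accepted, which forces $a^B_j>0$. If none follows, then $j=|L_B|$ and again $a^B_j>0$.
- If $j\ge1$, the first item of the run has an old key $r$ with $a^B_{j-1}r^B_j\le2^\eta(r+c^B_{j-1})$. Adding $x^B_jr^B_j=y^B_j$ shows that its new key $r'$ satisfies $r^B_j\le2^\eta r'$.

Thus, in either composition, adjacent items from different lists have new keys in order up to a factor $2^\eta$. Each run of $A$-items remains $\delta_A$-sorted, and the whole sequence of $B$-items remains $\delta_B$-sorted.

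Put $\delta=\delta_A+\delta_B+\eta$. To compare an $A$-item with a $B$-item, move from the $A$-item to the end of its run that faces the $B$-item, step to the adjacent $B$-item, and continue within $B$. This loses at most a factor $2^\delta$.

It remains to compare two $A$-items in different runs of a series merge. Suppose they are preceded by $j<j'$ items of $B$ and have old keys $r$ and $\tilde r$. Let the first have new key $r'$. Then $\tilde r+c^B_j\ge2^{-\delta_A}r'a^B_j$, and the previous case gives $r^B_t\ge2^{-\delta}r'$ for $t>j$. Hence

$$\tilde r+c^B_{j'}=\tilde r+c^B_j+\sum_{j<t\le j'}r^B_tx^B_t\ge2^{-\delta}r'a^B_{j'}.\qquad∎$$

From now on let $\delta=2Q\eta$. By Lemmas 8 and 9, every list in the run is $\delta$-sorted.

Once $A$ is crossed in $A;B$, further attempts in $A$ are useless. This gives the composition law $f_{A;B}=f_A\circ f_B$, which holds from any starting position in $A$.

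For a state of control $e$ in a component $G$, let $\kappa^*_G$ be one plus its rank in $G$, and let $\kappa^*_e$ be one plus its rank in the one-edge graph. A policy has $wa+b>1$ exactly when $(w-1)a>c$. The composition law therefore gives

$$\kappa^*_G=\max\{w:f_{G_e}(w)\le\kappa^*_e\}. \tag{3}$$

**Lemma 10.** *Let $G$ be a component with $m_G$ controls and list $L$. Then:*

*(i) $f_G\le2^{(9m_G-8)\delta}f_L$;*

*(ii) if a state of $e$ has key $\kappa-1$ in $L$, then $\kappa\ge\kappa^*_G$ and $f_{G_e}(\kappa)\le2^{9m_G\delta}\kappa^*_e$.*

*Proof.* Call $i$ a *$(w,\theta)$-cut* of a list if $\kappa_t\le2^\theta w$ for $t\le i$ and $\kappa_t\ge2^{-\theta}w$ for $t>i$. For such a cut, termwise comparison gives $f_L(2^{-\theta}w)\le F_i(2^\theta w)$. Hence

$$F_i(w)\le f_L(w)\le2^{2\theta}F_i(w). \tag{4}$$

A $\delta$-sorted list has a $(w,\delta)$-cut for every $w$: take the last $i$ with $\kappa_i\le w$, or $0$ if there is none.

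We use induction, with Lemma 8 as the base. For (i), the bounds for $A$ and $B$ together contribute the factor $2^{(9m_G-16)\delta}$. A merge may therefore lose a further factor $2^{8\delta}$.

*Part (i), series.* Consider an $A$-item preceded by $j$ items of $B$, with old key $\kappa-1$ and new key $\kappa'-1$. Table 1 gives $\kappa=F^B_j(\kappa')$. Since $L$ is $\delta$-sorted, $j$ is a $(\kappa',\delta)$-cut of $L_B$. By (4),

$$\kappa\le f_{L_B}(\kappa')\le2^{2\delta}\kappa. \tag{5}$$

Now take a $(w,\delta)$-cut of $L$, containing $i$ items of $A$ and $j$ items of $B$, and put $v=f_{L_B}(w)$. Then $j$ is a $(w,\delta)$-cut of $L_B$. By (5), $i$ is a $(v,3\delta)$-cut of $L_A$. Applying (4) twice and then (2),

$$f_{L_A}(v)\le2^{6\delta}F^A_i(v)\le2^{8\delta}F^A_i(F^B_j(w))=2^{8\delta}F_{i+j}(w)\le2^{8\delta}f_L(w).$$

The composition law completes this case.

*Part (i), parallel.* We may assume $w\ge1$, since both sides' value functions equal $1$ on $[0,1]$. For a position $z$ of the attack in $A$ or in $B$, let $f_z$ be the optimal value function from $z$ in that component alone. Put $f_z(w)=\max(1,w)$ if the component is crossed.

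The function $f_z$ is convex and piecewise linear, equals $1$ on $[0,1]$, and has nonnegative intercepts. Hence $f_z(w)=\mathbb E\max(1,wY_z)$ for a random variable $Y_z\in[0,1]$: a slope increase of $x$ at $\kappa$ puts mass $\kappa x$ on $1/\kappa$, and the remaining mass is at $0$. For positions $z$ in $A$ and $z'$ in $B$, take these variables independent and set

$$W(z,z')=\mathbb E\max(1,wY_z,wY_{z'}).$$

Conditionally on $u=\max(1,wY_{z'})$, this equals $uf_z(w/u)$. That is the optimal value in $A$ when success pays $w$ and quitting pays $u$. So an attempt in $A$ cannot increase $W$ in expectation, counting detection as $0$. The same holds for $B$. Also $W\ge1$ everywhere, and $W=w$ on success. Therefore $f_G(w)$ is at most the initial value of $W$.

The same conditioning lets us apply the induction hypothesis to each variable in turn:

$$f_G(w)\le2^{(9m_G-16)\delta}\,\mathbb E\max(1,wY_{L_A},wY_{L_B}).$$

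Draw independently the items that determine $Y_{L_A}$ and $Y_{L_B}$, and keep the one that comes earlier in $L$, with residuals counted as last. By Table 1, the result has the law of $Y_L$. Since $L$ is $\delta$-sorted, it is at least $2^{-\delta}\max(Y_{L_A},Y_{L_B})$. The expectation above is thus at most $2^\delta f_L(w)$.

*Part (ii).* The key, the rank and $G_e$ change only when $G=A;B$ and $e\in A$. In that case $f_{G_e}=f_{A_e}\circ f_B$. With the notation of (5), every $w>\kappa'$ satisfies

$$f_B(w)\ge F^B_j(w)>\kappa\ge\kappa^*_A,$$

because $a^B_j>0$. By (3), $\kappa'\ge\kappa^*_G$. By (i) and (5), $f_B(\kappa')\le2^{9m_B\delta}\kappa$. Hence $f_{G_e}(\kappa')\le2^{9m_B\delta}f_{A_e}(\kappa)\le2^{9m_G\delta}\kappa^*_e$. ∎

At the root, divide (i) by $w$ and let $w\to\infty$. With Lemma 2 this gives

$$V^{\pi_L}_\ell=a_{|L|}\ge2^{-9m\delta}V^*_\ell. \tag{6}$$

### D Proofs of Theorem 1 and Corollary 4

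*Proof of Theorem 1.* Take $\eta=0$. By Lemma 10(ii) and (3), the final keys are the ranks. By (6), $\pi_L$ is optimal and has value $a_{|L|}$. Passive items are needed only for their own indices, so we omit them for part (ii).

Let control $e$ contribute $n_e\le q_e$ items, and put $n=\sum_en_e$. In each merge, charge every item of the shorter list the logarithm of the factor by which its list grows. By Lemma 3, the charges cover the cost up to a constant. The charges to an item of $e$ telescope to at most $\log(n/n_e)$. The function $\sum_en_e\log(n/n_e)$ is non-decreasing in each $n_e$, so all merges together cost $O(H)$.

Building the initial lists costs $O(Q)$, plus $O(Q\log 2Q)$ if passive items are sorted. The lists stored at any time belong to disjoint components, so the space is $O(Q)$.

Now fix the blocks and interleavings of the run. Keys do not enter the computation of vectors or residuals. So $a_{|L|}$ is computed from the outcome triples of the single attempts by a circuit with $O(Q+H)$ additions and multiplications. By Lemma 2, this circuit computes $V^{\pi_L}_{\ell'}$ for every $\ell'$. Reverse-mode differentiation gives all partial derivatives of a circuit in time and space linear in its size (Baur and Strassen 1983). We obtain $\nabla V^{\pi_L}_\ell$, which is a subgradient of $V^*$ whether or not there are ties. ∎

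*Proof of Corollary 4.* Each nonzero $V^\pi$ is a positive combination of exponentials of linear functions of $\ell$. Hence $\ln V^\pi$ and $\ln V^*$ are convex, and $\nabla\ln V^\pi\in[-\lambda q,0]^m$.

At iterate $\ell_t$, compute an optimal policy $\pi_t$ and give the loss vector $\nabla\ln V^{\pi_t}_{\ell_t}$ to the exponential weights algorithm. Its average regret is at most $\lambda q\sqrt{\ln m/(2T)}\le\varepsilon$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). Let $\bar\ell$ be the average iterate and $\bar\pi$ the uniform mixture of the $\pi_t$. For every $\ell\in\mathcal L$,

$$\ln V^*_{\bar\ell}\le\frac1T\sum_t\ln V^{\pi_t}_{\ell_t}\le\varepsilon+\frac1T\sum_t\ln V^{\pi_t}_\ell\le\varepsilon+\ln V^{\bar\pi}_\ell.\qquad∎$$

### E Proof of Theorem 5

Let $\Sigma$ be the set of orderings of the states $(e,k)$ with $k\ge1$ that keep the states of each control in their natural order. Then $|\Sigma|=(Q-m)!/\prod_e(q_e-1)!$. Since $q_e\ge2$,

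$$\log|\Sigma|\ge\sum_e(q_e-1)\log\frac{Q-m}{q_e-1}-2Q\ge\frac H2-3Q.$$

**Every ordering occurs.** Fix $\sigma\in\Sigma$ and $0<\xi<1/(4^{m+1}Q)$. Give all first attempts level $0$, and give the $i$-th state of $\sigma$ level $i$. Consider the open box of inputs in which $\gamma_e\in(1/2,3/4)$ and each state of level $i$ has $p\in(\xi^i/2,\xi^i)$. All controls in this box are monotone.

From a state of level $i$, a deterministic policy with $a>0$ has $c\ge1/4$ and $a\le Q\xi^i$. Trying each control on a path to the sink once gives $a\ge4^{-m}\xi^i$. So the rank lies in $[\xi^{-i}/(4Q),\,4^m\xi^{-i}]$.

These intervals are disjoint. The final list therefore consists of the first attempts followed by $\sigma$. Choose a subset $U_\sigma$ of the box, of positive measure, on which the entire final order is constant. This order determines all interleavings. On $U_\sigma$, the ranks and the value are then given by one tuple $R_\sigma$ of rational functions.

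**Different orderings give different tuples.** Suppose two orderings disagree on states $s=(e,k)$ and $s'=(e',k')$. Then $e\ne e'$. Consider the smallest component containing both controls.

*Case 1: it is $A;B$, with $e\in A$ and $e'\in B$.* Let $B_1,B_2,\dots$ be the right-hand factors of the series components that have $e$ on the left. Let $j_t$ be the number of items of $B_t$ preceding $s$. By Table 1, the final key of $s$ is

$$\frac{1-\gamma_e}{\gamma_e\,p_e(k)\,P}+(\text{a term not involving }p_e(k)),\qquad P=\prod_ta^{B_t}_{j_t}.$$

So $R_\sigma$ determines the polynomial $P$. Choose a path from the head of $e$ to the sink through $e'$. In $P$, substitute $p=1$ at $s'$ and at the first attempts of the other controls on the path, and $p=0$ everywhere else. Lemma 2 still applies.

If $s'$ precedes $s$, none of the policies $\pi^{j_t}_{L_{B_t}}$ quits, because the next attempt along the path is always live and permitted. Then $P>0$. If $s$ precedes $s'$, the policy on $B$ cannot cross it, and $P=0$. The two tuples therefore differ.

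*Case 2: it is $A\parallel B$, with $e\in A$ and $e'\in B$.* Choose source–sink paths through $e$ and through $e'$ that agree outside this component. In the value polynomial, substitute $p=1$ at $s$, at $s'$ and at the first attempts of the other controls on the two paths, and $p=0$ everywhere else. An undetected run of $\pi_L$ is now deterministic and successful. By Lemma 2, the value is a monomial in which the exponent of $\gamma_e$ is the number of attempts on $e$.

Suppose $s$ precedes $s'$. Whenever $e'$ is live, so is the first uncompromised control on the path in $A$, and its current state precedes $s'$. Hence $s'$ is never attempted, the run passes through $s$, and the exponent is $k+1$. If $s'$ precedes $s$, then by symmetry $s$ is never attempted, and the exponent is at most $k$. Again the tuples differ.

On a chain only Case 1 occurs, so the ranks alone distinguish the orderings.

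**Counting leaves.** Each leaf of a computation tree outputs fixed rational functions. If it is correct on a subset of $U_\sigma$ of positive measure, then its outputs, with indices converted to ranks, equal $R_\sigma$ identically. A leaf can therefore do this for at most one $\sigma$.

Draw $\sigma$ uniformly and then an input uniformly from $U_\sigma$. A tree of depth $D$ is correct with probability at most $3^D/|\Sigma|$, and so is any distribution over such trees. Thus $D=\Omega(H)-O(Q)$. Writing the output takes $\Omega(Q)$ steps, and the two bounds together give $\Omega(Q+H)$. ∎

### F Proof of Theorem 6

Compare the floating-point run with the run that makes the same decisions in exact arithmetic. The forward computation only adds, multiplies and divides nonnegative numbers, so we can use the standard counting of rounding errors (Higham 2002, Chapter 3).

Give the inputs *count* $1$ and the constants $0$ and $1$ count $0$. A sum has count one more than the larger count of its operands. A product or quotient has count one more than the sum of their counts. A number of count $n$ is within a factor $(1-2^{-\beta})^{-n}$ of its exact counterpart. If it is nonzero, its logarithm has absolute value at most $2\Lambda n$.

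**Bounding the counts.** Define the *load* of a tree node as the count of its stored vector plus the counts of the linear tags at its proper ancestors. For vectors and matrices we take the largest count of an entry. Let $E_G$ be the largest load in the tree of $G$, or the count of the residual if that is larger. For a single control, $E_e=O(q_e)$.

A merge performs $O(Q)$ pushes and recomputations, each of which raises the largest load by $O(1)$. The coefficients in Table 1 are sums taken from one list, so their counts exceed that list's bound by $O(Q)$. Each item receives exactly one such map, and the map comes from the other list. Hence

$$E_G\le E_A+E_B+O(Q),$$

and all vectors and residuals have count $O(Q^2)$.

Define loads for keys in the same way, using the affine tags. The coefficients of these maps depend only on vectors, so a merge raises the largest key load by $O(Q^2)$. All keys, and all numbers compared, therefore have count $O(Q^3)$.

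It follows that the exact counterpart is an $\eta$-accurate run with $\eta=O(Q^32^{-\beta})$. Put $\tau=2^{9m\delta}-1=O(Q^52^{-\beta})$. Inequality (6) now gives the claims about the policy and the value.

**Indices.** Let a state of $e$ have final key $r=\kappa-1$ in the exact counterpart, and let $t=\kappa/\kappa^*_G\ge1$. The function $f_{G_e}$ is convex, with $f_{G_e}(0)=1$ and $f_{G_e}(\kappa^*_G)=\kappa^*_e$. By Lemma 10(ii),

$$1+t(\kappa^*_e-1)\le f_{G_e}(\kappa)\le(1+\tau)\kappa^*_e .$$

Any policy that attempts $e$ has $c\ge1-\gamma_e$ and $a\le\gamma_e$. So both $\kappa^*_e$ and $\kappa^*_G$ are at least $1/(1-d)$. Therefore $t-1\le\tau/d$, and

$$0\le\frac r{r^*}-1=\frac{(t-1)\kappa^*_G}{\kappa^*_G-1}\le\frac\tau{d^2}.$$

Together with the count of the key, this proves (i) for large enough $C$.

**Derivatives.** Let $\Phi$ be the polynomial computed by the value circuit, with the three entries of each input triple treated as separate variables. Its coefficients are nonnegative. Its degree in the variables of $e$ is at most $q_e$, because this holds for the list of $e$, and each term of a vector or residual in Table 1 has at most one factor from each list.

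By the chain rule, $\partial V^\pi_\ell/\partial\ell(e)=\lambda(S^+-S^-)$. Here $S^+$ is the sum of $\gamma_e\,\partial\Phi/\partial z$ over the detection variables $z$ of $e$, and $S^-$ is the sum of $z\,\partial\Phi/\partial z$ over its success and failure variables. The degree bound gives $S^-\le q_e\Phi$. Since $V^\pi_\ell$ is non-increasing in $\ell(e)$, also $S^+\le q_e\Phi$.

The reverse pass also uses only sums and products of nonnegative numbers. Along any path of the circuit, the forward values by which it multiplies have total count at most that of the output. So $S^+$ and $S^-$ have count $O(Q^2)$, where $\gamma_e$ is obtained as the sum of a success entry and a failure entry. The error in $\lambda(S^+-S^-)$ is thus $O(Q^22^{-\beta})\lambda q_eV^*_\ell$, which proves (iii).

Finally, all counts are polynomial in $Q$, and the one subtraction can lower an exponent by at most $\beta$. This gives the claim about exponents. ∎
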